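# Distributed Synthesis in Continuous Time: How Many Players Are Too Many?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed interactive Markov chain, players with local information cooperate through handshakes in continuous time to reach a set of goal states. We determine how many players make two basic synthesis problems undecidable. First, the existence of almost-surely winning strategies is undecidable, indeed $\Sigma^1_1$-complete, already for two players. This closes a gap left by Hermanns, Krčál and Vester. Second, we classify the value problem for *non-urgent* models whose goal states are synchronisation states. It is NP-complete for two players, EXPTIME-complete for three, and undecidable for four or more. For a fixed communication architecture, it is decidable if and only if any two groups that can synchronise have a player in common. The classification holds both for arbitrary thresholds and for threshold 1.

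## 1 Introduction

Components of a distributed system learn about each other from the messages they exchange. In real time, they also learn from the moment at which a message comes, and from its failure to come. *Distributed interactive Markov chains* (distributed IMCs), introduced by Hermanns, Krčál and Vester [8], capture all three effects. Each player controls a finite module, sees only its own timed history, and commits to one action at a time. The *existence* problem asks for strategies that reach a target with probability at least $p$. The *value* problem asks whether the supremum of the achievable probabilities is at least $p$. The case $p=1$ is called *qualitative*.

Two gaps remain in [8]. Qualitative existence is shown undecidable for three players, one of whom only hands out correlated observations. For two players it is shown only to be EXPTIME-hard. The value problem is shown decidable for *non-urgent* models, in which handshakes can be postponed, but only for two players. Both gaps turn on what a handshake reveals when it does *not* happen.

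**Example 1.** Two players each toss a private coin and then synchronise. Immediately afterwards, each of them offers an action $\mathit{hit}$ for a random time, provided its coin shows 1. If $\mathit{hit}$ does not take place, the outcomes $(0,0)$, $(0,1)$ and $(1,0)$ remain possible. The coins are now correlated, and a player holding 0 still does not know the other coin. No third module was involved.

In general models this effect is enough for undecidability. In non-urgent models with three players, it means that a handshake need not reveal the global state, which the algorithm of [8] relies on.

**Our contribution.** We prove three results. As in [8], targets in non-urgent models consist of synchronisation states.

1. For every number $n\ge2$ of players, qualitative and quantitative existence are $\Sigma^1_1$-complete.
2. For non-urgent models with any number of players, the value is computable if the synchronising groups intersect pairwise. For every architecture with two disjoint groups, even the qualitative value problem is undecidable.
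3. For non-urgent models, the qualitative and quantitative value problems are NP-complete with two players and EXPTIME-complete with three.

| Problem | Players | Known [8] | This paper |
|---|---|---|---|
| Qualitative existence | $2$ | EXPTIME-hard | $\Sigma^1_1$-complete |
| Qualitative existence | $\ge3$ | undecidable | $\Sigma^1_1$-complete |
| Non-urgent value | $2$ | in EXPTIME | NP-complete |
| Non-urgent value | $3$ | open | EXPTIME-complete |
| Non-urgent value | $\ge4$ | open | undecidable |

## 2 Distributed Interactive Markov Chains

We recall the model of [8] and write $\mathbb N=\{1,2,\dots\}$.

**Definition 1.** A *distributed IMC* $\mathcal G$ has a module $(S_j,\mathit{Act}_j,\hookrightarrow_j,\rightsquigarrow_j,s^{in}_j)$ for each player $j\in\{1,\dots,n\}$. A module consists of finite sets of states and actions, action transitions $s\overset a\hookrightarrow s'$, finitely many delay transitions $s\overset\lambda\rightsquigarrow s'$ with rational rates $\lambda>0$, and an initial state.

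Let $\mathrm{Sync}(a)=\{j\mid a\in \mathit{Act}_j\}$. The action $a$ is *private* if this set is a singleton, and a *synchronisation* action otherwise. Two standing assumptions keep time running. For every $a$, some module in $\mathrm{Sync}(a)$ has no cycle of action transitions involving $a$. Every state without delay transitions has action transitions, all of them private. The models we construct satisfy both.

### 2.1 Strategies and plays

A *choice* of a player is an action transition leaving its current state, or $\bot$ if there is none. The player then *offers* the label of that transition. It chooses at the start and after each transition in which it takes part, and keeps its choice in between. A *strategy* measurably assigns a distribution over choices to each *local history*. This is the sequence of the player's own states, choices and transition labels, with absolute time stamps.

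An action $a$ is *enabled* if all players in $\mathrm{Sync}(a)$ offer it. If some action is enabled, a scheduler picks one, and its participants take their chosen transitions in zero time. For a synchronisation action we call this a *handshake*. If no action is enabled, the delay transitions leaving the current local states race with exponentially distributed delays, and the winner is taken.

We use that the duration of a race is independent of its winner. We also regard a randomised strategy as a deterministic function of the local history and of independent uniform random numbers.

### 2.2 Distributed synthesis problems

For a set $T$ of global states, $\diamond T$ is the event that the play spends a positive amount of time in a state of $T$. Its probability $\Pr^{\boldsymbol\sigma}(\diamond T)$ under a strategy profile $\boldsymbol\sigma$ does not depend on the scheduler [8, Theorem 1]. Put $\mathrm{val}(\mathcal G)=\sup_{\boldsymbol\sigma}\Pr^{\boldsymbol\sigma}(\diamond T)$. Given a rational $p\in[0,1]$, the *quantitative* problems are:

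- **Existence.** Is $\Pr^{\boldsymbol\sigma}(\diamond T)\ge p$ for some $\boldsymbol\sigma$?
- **Value.** Is $\mathrm{val}(\mathcal G)\ge p$?

The *qualitative* problems fix $p=1$.

**Definition 2 ([8]).** $\mathcal G$ is *non-urgent* if every state of every player $j$ is of one of two kinds.

- In a *private state*, all action transitions are private.
- In a *synchronisation state*, all action transitions carry synchronisation actions, and there is exactly one delay transition, a self-loop. One of the available actions is $\varnothing_j$. It belongs to every alphabet but labels transitions of $j$ only, so it is never enabled.

Let $S'_j$ be the set of synchronisation states of $j$. **For non-urgent models we always assume $T\subseteq S'_1\times\dots\times S'_n$.** In [8] the initial state may also belong to $T$, but this adds nothing. If some player starts with a private action available, that state is never held for positive time. Otherwise the value is 1.

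When we construct non-urgent models, each synchronisation state tacitly has a $\varnothing_j$ self-loop and a delay self-loop of rate 1.

**Definition 3.** An *architecture* on $n\ge2$ players is a family $\mathcal A$ of sets of players, each of size at least two. A non-urgent model is *over* $\mathcal A$ if $\mathrm{Sync}(a)\in\mathcal A$ for every synchronisation action $a$ other than the $\varnothing_j$. The architecture is *intersecting* if no two of its members are disjoint.

Every architecture on two or three players is intersecting. So is every star.

We need two facts about finite Markov decision processes (MDPs) [15]. Reachability and expected average reward admit optimal pure memoryless strategies. Optimal reachability probabilities are computable in polynomial time.

## 3 Independent players can be made to tile

Both undecidability proofs go through a discrete game without any communication.

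**Definition 4.** A *lockstep game* consists of two finite MDPs $X,Y$ with rational probabilities and two disjoint sets $W,L$ of pairs of their states. Each MDP has a controller who sees only the history of that MDP. A profile of pure strategies produces independent sequences $x_0x_1\dots$ and $y_0y_1\dots$. If $m$ is the first round with $(x_m,y_m)\in W\cup L$, the game is *won* or *lost* in round $m$, according to whether the pair is in $W$ or in $L$.

A *domino system* is a finite set $D$ of tiles with relations $H,V\subseteq D^2$ and a tile $d_0$. A *tiling* is a map $f:\mathbb N^2\to D$ with $(f(u),f(u+(1,0)))\in H$ and $(f(u),f(u+(0,1)))\in V$ for all $u$. It is *recurring* if $f(1,k)=d_0$ for infinitely many $k$. The existence of a tiling is undecidable [1]. If there is none then, by König's lemma, some finite square cannot be tiled. The existence of a recurring tiling is $\Sigma^1_1$-complete [7].

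Asking two agents for the tiles at nearby positions is the method of Bernstein et al. [2]. Here the positions are unbounded and drawn independently. As in Example 1, we correlate them by removing unwanted pairs from the game.

**Lemma 1.** *From a domino system one can compute lockstep games $\Lambda$ and $\Lambda'$ with the following properties.*

*(a) If there is a tiling, some pure profile loses $\Lambda$ with probability 0. Otherwise there is an $N$ such that every pure profile loses $\Lambda$ within $N$ rounds with positive probability.*

*(b) There is a recurring tiling iff some pure profile wins $\Lambda'$ with probability 1.*

*Proof.* (a) The MDP $X$ draws a point $u\in\mathbb N^2$. In round $t\ge1$, each coordinate not yet fixed is independently fixed to $u_i=t$ with probability $1/2$. The state after round $t$ records $t \bmod 3$, the residues modulo 3 of the fixed coordinates, and for each coordinate whether it is *open* ($u_i>t$), *fresh* ($u_i=t$) or *old* ($u_i<t$).

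In round $\max(u_1,u_2)+1$ the controller makes its only decision. It picks a tile $d$, and $X$ enters the absorbing *final* state $(u\bmod 3,d)$, in which both coordinates count as old. The MDP $Y$ is a copy of $X$, with point $v$ and tile $d'$. Thus a pure profile is a pair of maps $f,g:\mathbb N^2\to D$.

A pair of states is *far* if some coordinate is old in one of them and open in the other. A pair of final states is *bad* if one of the following holds, with congruences modulo 3:

- $v-u\equiv(0,0)$ and $d\ne d'$;
- $v-u\equiv(1,0)$ and $(d,d')\notin H$;
- $v-u\equiv(0,1)$ and $(d,d')\notin V$.

Let $L$ consist of the bad pairs. Let $W$ consist of the far pairs and the remaining pairs of final states.

If $|u_i-v_i|\ge2$ for some $i$, the pair is far in round $\min(u_i,v_i)+1$. At that point the two states are not both final, so the game is won. Otherwise no far pair occurs, and the residues determine $v-u\in\{-1,0,1\}^2$.

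Hence the game is never lost if $f=g$ is a tiling. If $\{1,\dots,N-1\}^2$ cannot be tiled, then every $f,g$ produce a bad pair at some equal or adjacent points of that square. These points are drawn with positive probability, and the game is then lost by round $N$.

(b) We add one alternative to the first round of each MDP, taken with probability $1/2$. For $X$, it is an absorbing state $\mathit{idle}$. For $Y$, it is a *search mode* with $v_1=1$. In this mode the second coordinate is *released* in a random round $k\ge2$, with probability $1/2$ per round. In each later round the controller may fix it or leave it open. The tile is necessarily $d_0$.

The pair $(\mathit{idle},y)$ is in $W$ iff $y$ is final, and is never in $L$. All other pairs are classified as before.

A pure profile now consists of $f$, $g$ and the rounds $r(k)>k$, possibly infinite, in which the search stops. Every combination of an outcome $\mathit{idle}$ or $u$ with an outcome $v$ or $k$ has positive probability, and almost surely one of them occurs. So the profile wins almost surely iff it wins all combinations. This holds iff $f=g$ is a tiling, every $r(k)$ is finite, and $f(1,r(k))=d_0$ for all $k$. ∎

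## 4 Undecidability Results

**Theorem 1.**

1. *For every $n\ge2$, the qualitative and quantitative existence problems for distributed IMCs with $n$ players are $\Sigma^1_1$-complete.*
2. *For every architecture $\mathcal A$ with two disjoint members, the qualitative value problem for non-urgent distributed IMCs over $\mathcal A$ is undecidable. In particular, it is undecidable for non-urgent models with $n\ge4$ players.*

Hardness in part 1 follows from Lemma 1(b) and Proposition 1, adding idle players if $n>2$. Membership in $\Sigma^1_1$ is shown in Appendix A. Part 2 follows from Lemma 1(a) and Proposition 2.

### 4.1 Qualitative existence with two players

**Proposition 1.** *From a lockstep game with $W\ne\emptyset$ one can compute a two-player distributed IMC and a target $T$ such that $T$ can be reached almost surely iff some pure profile wins the game almost surely.*

*Proof.* Enumerate $W\cup L$ as $(x^1,y^1),\dots,(x^r,y^r)$. In every round the players test these pairs one by one, using two shared actions $\mathit{go}$ and $\mathit{hit}$. Let $P$ be the transition function of $X$. Player 1 starts in $\mathit{ready}(x_0,1)$ and has the following transitions.

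- From $\mathit{ready}(x,k)$, the action $\mathit{go}$ leads to $\mathit{ask}(x,k)$.
- From $\mathit{ask}(x,k)$, a delay of rate 1 leads to $\mathit{ready}(x,k+1)$, or to $\mathit{pick}(x)$ if $k=r$.
- From $\mathit{ask}(x^k,k)$, the action $\mathit{hit}$ leads to $\mathit{win}$ if $(x^k,y^k)\in W$, and to $\mathit{lose}$ otherwise.
- From $\mathit{pick}(x)$, a private action leads to $\mathit{move}(x,\alpha)$, for each action $\alpha$ of $X$ at $x$.
- From $\mathit{move}(x,\alpha)$, a delay of rate $P(x,\alpha)(x')$ leads to $\mathit{ready}(x',1)$, for each successor $x'$.

The states $\mathit{ready}$, $\mathit{win}$ and $\mathit{lose}$ have self-loops of rate 1. Player 2 is built from $Y$ in the same way, and $T=\{(\mathit{win},\mathit{win})\}$.

The players enter $\mathit{ask}$ states only together, with the same $k$ and in the same round. A player who has $\mathit{hit}$ available must offer it. So $\mathit{hit}$ happens at once if $(x,y)=(x^k,y^k)$, and does not happen in this test otherwise. Hence $T$ is reached exactly when the simulated game is won. A pure profile of the game can be followed in the $\mathit{pick}$ states, which gives one direction.

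Conversely, let $\boldsymbol\sigma$ reach $T$ almost surely. Let $\omega$ consist of the random numbers of the strategies, the successive holding times of each player in $\mathit{ask}$ and $\mathit{move}$ states, and one Poisson process per player for its self-loops. All total rates are 1, so $\omega$ can be sampled in advance. Only the successors drawn in $\mathit{move}$ states then remain random.

Until $\mathit{hit}$ occurs, $\omega$ alone determines all time stamps. Therefore the decision of a player in a $\mathit{pick}$ state is a function of $\omega$ and of the history of its own MDP. Each $\omega$ thus defines a pure profile of the game, and this profile wins with probability $\Pr^{\boldsymbol\sigma}(\diamond T\mid\omega)$. That probability is 1 for almost every $\omega$. ∎

### 4.2 Qualitative value with two disjoint groups

Non-urgent players cannot be forced to take a test or to keep pace with each other. We therefore let each move freeze its maker with probability $1/2$. A freeze wins if the move was made in turn from a pair that is not losing.

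Let $B_1,B_2\in\mathcal A$ be disjoint, and pick a *leader* in each. The group $B_i$ shares one action $\mathit{step}_i$. Every player other than the leaders has a single synchronisation state, with a $\mathit{step}_i$ self-loop if it belongs to $B_i$.

The synchronisation states of leader 1 are the *live* states $(x,b)$ and the *frozen* states $(x,b)^\dagger$, for states $x$ of $X$ and bits $b$. It starts in $(x_0,0)$. For each action $\alpha$ of $X$ at $x$, a $\mathit{step}_1$ transition leads from $(x,b)$ to a private state. From there, delays lead to $(x,b)^\dagger$ with rate $1/2$, and to each $(x',1-b)$ with rate $P(x,\alpha)(x')/2$. Frozen states allow no steps. Leader 2 is built from $Y$ in the same way.

The target is given by three kinds of pairs of leader states:

- (T1) $\big((x,b),(y,b)\big)$ with $(x,y)\in W$;
- (T2) $\big((x,b)^\dagger,(y,b)\big)$ with $(x,y)\notin L$;
- (T3) $\big((x,1-b),(y,b)^\dagger\big)$.

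Call this model $\mathcal G$, and let $\gamma$ be the least positive transition probability in $X$ and $Y$.

**Proposition 2.** *(a) If some pure profile loses the lockstep game with probability 0, then $\mathrm{val}(\mathcal G)=1$. (b) If every pure profile loses within $N$ rounds with positive probability, then $\mathrm{val}(\mathcal G)\le1-(\gamma/2)^{2N+2}$.*

*Proof.* (a) Fix $M$ and divide time into slots of length $2\ell$. After one idle slot, assign $2M$ slots alternately to leaders 1 and 2. In the first half of its slot, a live leader offers the step prescribed by the profile, until the step is taken. At all other times it chooses to do nothing. The other members of $B_i$ always offer $\mathit{step}_i$.

As $\ell\to\infty$, the probability tends to 1 that all these steps start and finish in their slots. In that case steps alternate, and each intermediate pair of leader states is held for positive time. Except with probability $4^{-M}$, some step freezes.

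If leader 2 freezes first, (T3) holds. If leader 1 freezes first, at the pair $(x_i,y_i)$, then (T2) holds unless $(x_i,y_i)\in L$. In the latter case an earlier pair was in $W$, since the game is not lost, and (T1) held then. Let $\ell\to\infty$ and then $M\to\infty$.

(b) Fix $\boldsymbol\sigma$. Let $\omega$ consist of the random numbers of the strategies, the holding times in private states, and the Poisson processes of the self-loops. Only the outcomes of steps remain random, and we draw each outcome when its step starts. The *virtual state* of a leader is the outcome of the last step it has started, or its initial state if there is none. The play can be in $T$ only while the virtual pair satisfies one of (T1)–(T3).

The two groups never interact. So the MDP action used by a leader is determined by $\omega$ and the outcomes of its own earlier steps. This defines a pure profile, completed arbitrarily where a leader takes no further step. Choose paths $x_0\dots x_m$ and $y_0\dots y_m$, with $m\le N$, that have positive probability under this profile and lose in round $m$.

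Order the steps of the play as they start. Call a step *regular* if it is among the first $2m$ steps and the leaders have alternated $1,2,1,\dots$ up to and including it. Let $F$ be the event that every regular step yields the next live state on the chosen path, and every other step freezes. In $F$ at most $2m+2$ steps start, and each prescribed outcome has conditional probability at least $\gamma/2$. Hence $\Pr(F\mid\omega)\ge(\gamma/2)^{2N+2}$.

It remains to see that $F$ avoids $T$. While all steps are regular, both virtual states are live. Either their bits differ, or they show a pair $(x_i,y_i)\notin W$. So (T1) fails.

If the first irregular step is by leader 1, then the bits differ or the pair is $(x_m,y_m)\in L$. So (T2) fails. If it is by leader 2, then the bits are equal, so (T3) fails. After any further step both virtual states are frozen. ∎

**Remark 1.** Undecidability persists with absorbing targets on a path of four players. Take $|B_1|=|B_2|=2$. For each pair in (T1)–(T3), add an action shared by the leaders that takes this pair to absorbing states, and make those states the target.

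In (a), insert one slot per new action before the first step and after every step. The leaders offer the action in the first half of its slot if they can. In (b), apply the proof to the system in which the new actions are blocked. On $F$ the leaders never offer such an action simultaneously, so the blocking makes no difference.

## 5 Decidability for intersecting architectures

Two disjoint groups turn out to be the only obstacle.

**Theorem 2.** *Consider non-urgent distributed IMCs whose target consists of synchronisation states.*

1. *Over intersecting architectures, the value is rational and computable in doubly exponential time. For a fixed number of players it is computable in exponential time.*
2. *The qualitative and quantitative value problems are NP-complete for two players and EXPTIME-complete for three players.*

With Theorem 1 this gives a dichotomy.

**Corollary 1.** *For such models over a fixed architecture $\mathcal A$, each of the two value problems is decidable iff $\mathcal A$ is intersecting.*

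We prove part 1 by replacing the players with a single coordinator. Part 2 is derived in Appendix C.

**Exit laws.** From a state $s$, player $j$ moves on its own until it is in a synchronisation state. We call that state its *exit*, and let the exit be $\infty$ if no such state is reached. Put $E_j=S'_j\cup\{\infty\}$ and $E=\prod_jE_j$. Let $\mathrm{Ex}_j(s)$ be the finite set of exit distributions from $s$ under pure memoryless strategies.

**Lemma 2.** *Under any strategy and after any local history ending in $s$, the exit distribution lies in the convex hull of $\mathrm{Ex}_j(s)$.*

*Proof.* Make the synchronisation states absorbing. The module then induces a finite MDP. In a private state with actions, the player picks one. In any other private state, the successor is drawn in proportion to the rates. Holding times are independent of successors, so they serve the strategy only as extra randomness.

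Given $w:E_j\to\mathbb R$, assign reward $w(x)$ to each $x\in S'_j$ and reward $w(\infty)$ to each private state. The expected average reward equals the expectation of $w$ at the exit. It is maximised by a pure memoryless strategy. So no hyperplane separates an exit distribution from the convex hull. ∎

**The testing game.** A coordinator first picks $\mu_j\in\mathrm{Ex}_j(s_j^{in})$ for every $j$. A hidden vector $e\in E$ is drawn from the product of these laws. In each step the coordinator then passes or performs a *test*. A test consists of a synchronisation action $a$ and, for each $j\in B=\mathrm{Sync}(a)$, a transition $x_j\overset a\hookrightarrow y_j$ and a law $\nu_j\in\mathrm{Ex}_j(y_j)$.

The test *succeeds* if $e_j=x_j$ for all $j\in B$. These coordinates are then redrawn independently from the $\nu_j$. Otherwise $e$ is unchanged. The coordinator observes only success or failure, and wins if $e\in T$ at some point.

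**The algorithm.** Telling the coordinator when it has won does not change the value. Its belief about $e$ is then always a product law $\mu=\bigotimes_j\mu_j$ of exit laws, conditioned on a set $K\subseteq E\setminus T$. Indeed, after the initial choice it has won with probability $\mu(T)$, and otherwise has belief $(\mu,E\setminus T)$. For a test at belief $(\mu,K)$, put
$$K_x=\{e\in K\mid e_j=x_j\text{ for all }j\in B\}.$$

- With probability $1-\mu(K_x)/\mu(K)$ the test fails, and the belief becomes $(\mu,K\setminus K_x)$.
- Otherwise let $\mu'$ be $\mu$ with $\nu_j$ in place of $\mu_j$ for $j\in B$. Let $K'$ contain the vectors that agree outside $B$ with a vector of $K_x$. The new hidden vector has law $\mu'(\cdot\mid K')$. The coordinator has won with probability $\mu'(T\mid K')$, and otherwise has belief $(\mu',K'\setminus T)$.

These rules define a finite MDP $\mathcal M_{\mathcal G}$ with the same value as the testing game. In particular, the coordinator has an optimal pure strategy. The algorithm builds $\mathcal M_{\mathcal G}$ and solves it.

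There are exponentially many tests and product laws, and $2^{|E|}$ sets $K$. The probabilities are rationals of size polynomial in $|\mathcal G|$ and $|E|$. Since $|E|\le(|\mathcal G|+1)^n$, the running time is as claimed.

**Correctness of the algorithm.**

**Proposition 3.** *Over an intersecting architecture, $\mathrm{val}(\mathcal G)$ equals the value of the testing game.*

*Proof sketch.* For "$\le$", we use Lemma 2 to fix all randomness except the exits. Every potential handshake then has a definite time, and the coordinator tests the handshakes in that order.

For "$\ge$", we give a time slot to every node of the coordinator's decision tree. No player need know which node is current. But at any wrong node, some participant was present at the test where the path to that node went astray, and this participant refuses the handshake. The full proof is in Appendix B. ∎

## 6 Discussion and Conclusion

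Two players suffice to make almost-sure synthesis highly undecidable. In non-urgent models with synchronisation targets, the value problem is decidable over exactly those architectures that admit no two independent handshakes.

The model, the use of exit probabilities under memoryless strategies, and time slots separated by silent gaps all come from [8]. There a slot stands for a global state. Ours stand for histories, because a handshake leaves the states of outsiders hidden. A fictitious coordinator is familiar from the common-information approach [11]. In our setting its observations are not common to the players, and the intersection property takes the place of that assumption.

In [8], the results of Genest et al. [5] are taken as a hint that more players may call for constraints on the topology. Those results give decidability for untimed games with causal memory and local reachability goals on trees. Corollary 1 and Remark 1 show that the right constraint here is a different one, since a path of four players is already undecidable.

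Our lower bounds build on known ideas. Comparing players whose inputs differ by one step is the technique of [3, 13], and the tile queries follow [2]. Example 1 recalls the power of the AND function in secure two-party computation [10]. The freezing construction is related in spirit to Gimbert's undecidability proof for six processes with causal memory [6], in which two independent pools can be interrupted and compared. For independent MDPs with a joint temporal objective, Pontiggia et al. [14] prove a threshold problem undecidable using probabilistic automata. Lemma 1 supplies the qualitative statements needed here. The NP-hardness is of the classical kind for two-agent team decisions [12].

We leave open the existence problems for non-urgent models, targets containing private states over intersecting architectures, and the exact complexity when the number of players is unbounded.

## References

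1. R. Berger. The undecidability of the domino problem. *Memoirs AMS* 66, 1966.
2. D. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.* 27(4), 2002.
3. D. Berwanger, Ł. Kaiser. Information tracking in games on graphs. *J. Logic Lang. Inf.* 19(4), 2010.
4. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
5. B. Genest, H. Gimbert, A. Muscholl, I. Walukiewicz. Asynchronous games over tree architectures. *ICALP*, 2013.
6. H. Gimbert. Distributed asynchronous games with causal memory are undecidable. *LMCS* 18(3), 2022.
7. D. Harel. Recurring dominoes: making the highly undecidable highly understandable. *Ann. Discrete Math.* 24, 1985.
8. H. Hermanns, J. Krčál, S. Vester. Distributed synthesis in continuous time. *FoSSaCS*, 2016. arXiv:1601.01587.
9. O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
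10. J. Kilian. A general completeness theorem for two-party games. *STOC*, 1991.
11. A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Trans. Autom. Control* 58(7), 2013.
12. C. Papadimitriou, J. Tsitsiklis. On the complexity of designing distributed protocols. *Information and Control* 53(3), 1982.
13. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.
14. F. Pontiggia, F. Macák, R. Andriushchenko, M. Chiari, M. Češka. Decentralized planning using probabilistic hyperproperties. arXiv:2502.13621, 2025.
15. M. Puterman. *Markov Decision Processes*. Wiley, 1994.

## A Existence is in $\Sigma^1_1$

The *type* of a local history is its untimed sequence, together with the information which time stamps equal their predecessor (the first is compared with 0). There are countably many types. A history of a given type is described by its positive time gaps, a point of some $(0,\infty)^k$. Let $\eta_j$ be the measure on the local histories of $j$ that gives weight $2^{-i}$ to the $i$-th type and makes the gaps independent exponentials of rate 1.

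Call a strategy *simple* if it is constant and rational on each of finitely many disjoint rational boxes, and makes a default choice elsewhere. Simple strategies have finite descriptions and are dense among all strategies in $L^1(\eta_j)$.

Call a sequence $(\boldsymbol\sigma^k)$ of simple profiles *fast* if $\|\sigma_j^k-\sigma_j^{k+1}\|_1\le2^{-k}$ for all $j,k$. Every fast sequence converges almost everywhere to a profile, and every profile is such a limit.

Fix the scheduler that picks the least enabled action. Let $P_N(\boldsymbol\sigma)$ be the probability that one of the first $N$ transitions is a delay taken from a state of $T$. Then $\Pr^{\boldsymbol\sigma}(\diamond T)=\sup_NP_N(\boldsymbol\sigma)$.

The number $P_N(\boldsymbol\sigma)$ is a finite sum of integrals over the delays of the play. Each integrand is an exponential function times a product of strategy values. The gaps of a local history are sums of disjoint non-empty blocks of these delays, so $\eta_j$-null sets have Lebesgue-null preimages. By dominated convergence, $P_N$ commutes with limits of fast sequences. Hence existence holds iff there is a fast sequence with
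$$\sup_N\lim_kP_N(\boldsymbol\sigma^k)\ge p.$$

For simple profiles, both $P_N$ and the $L^1$ distances are finite sums of integrals of exponentials over rational polyhedra. They are computable to any precision. So the condition on the sequence is arithmetical, and existence is in $\Sigma^1_1$. ∎

## B Full proof of Proposition 3

### B.1 Proof of $\le$

Fix a profile $\boldsymbol\sigma$. Let $h$ be a local history of $j$ that is initial or ends with a handshake, and let $s$ be its last state. The *solo run* from $h$ is the random continuation of $h$ under $\sigma_j$ when no further handshake is granted to $j$. If it has an exit other than $\infty$, it stays there. Its offer is then a right-continuous step function of time.

Since exponential delays are memoryless, the play can be generated as follows. Each player receives an independent solo run. All follow their runs until the first time at which some synchronisation action is offered by all its participants. This action is unique, because any two candidates share a player. It is taken, its participants receive fresh solo runs, and the procedure repeats.

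The exits of the current solo runs form the *exit vector*. If the play is in $T$, its state equals the exit vector.

**Separating the exits from the other randomness.** By Lemma 2, the exit law of the solo run from $h$ is a convex combination $\sum_{\mu\in\mathrm{Ex}_j(s)}\alpha_h(\mu)\,\mu$. Barycentric coordinates in a fixed triangulation make $\alpha_h$ measurable in $h$. We sample the $k$-th solo run of $j$ in three stages.

1. Pick $\mu$ according to $\alpha_h$, using a uniform random number $U_{j,k}$.
2. Draw the exit $x$ from $\mu$.
3. Draw the run from its conditional law given the exit $x$, using a uniform random number $V_{j,k}$.

Stage 3 is possible because a probability kernel into a Borel space is a measurable function of its argument and one uniform variable [9, Lemma 3.22]. The resulting run has the correct law. Fix the collection $\omega$ of all $U_{j,k}$ and $V_{j,k}$. Only stage 2 remains random.

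**A coordinator for $\omega$.** The coordinator maintains the time $t$ of the last handshake, initially 0. It also maintains, for each $j$, the local history $h_j$ up to the last handshake of $j$. From $h_j$ and $\omega$ it obtains the law $\mu_j$ of stage 1. For every $x$ in the support of $\mu_j$, it obtains the run $\rho_j^x$ of stage 3. Its initial choice consists of the initial laws $\mu_j$.

Consider a synchronisation action $a$ and a tuple $x=(x_j)_{j\in\mathrm{Sync}(a)}$ of possible exits. Let $\tau(a,x)$ be the first time $\ge t$ at which all the runs $\rho_j^{x_j}$ offer $a$. If this time is finite, it determines the transitions that would be taken and the new histories of the participants. Through $\omega$ it also determines their next laws $\nu_j$. So $(a,x)$ determines a test.

The coordinator performs these finitely many tests in order of increasing $\tau$, breaking ties arbitrarily. At the first success it updates $t$ and the histories, and starts again. If all tests fail, it passes forever.

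Suppose the hidden vector equals the exit vector. The tests that match it are exactly the handshakes that the current solo runs would at some time enable. The earliest of them is unique. It is both the first successful test and the next handshake of the play. In both processes the same coordinates are then redrawn from the same laws.

By induction, given $\omega$, the sequence of exit vectors has the same law as the sequence of hidden vectors at the start and after each success. So $\Pr^{\boldsymbol\sigma}(\diamond T\mid\omega)$ is at most the value of the testing game. Integrating over $\omega$ gives the claim. ∎

### B.2 Proof of $\ge$

Let $\varepsilon>0$. Truncate an optimal pure strategy of the coordinator so that its winning probability drops by at most $\varepsilon$. The result is an initial choice and a finite binary tree. Each inner node $v$ carries a test with participants $B_v$, and its two edges stand for success and failure.

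List the inner nodes with ancestors before descendants. After an idle period of length $\ell$, give them consecutive time slots of length $2\ell$ in that order.

**The strategies.** Call $v$ *plausible for $j$* if the following holds for every proper ancestor $w$ of $v$ with $j\in B_w$:

> $j$ took part in a handshake during the slot of $w$ iff the path to $v$ leaves $w$ by the success edge.

Player $j$ can check this from its local history. Suppose it gets to choose in a synchronisation state $s$ during the first half of the slot of $v$. It offers its transition from the test at $v$ if all of the following hold:

- $j\in B_v$, and that transition starts in $s$;
- $v$ is plausible for $j$;
- $j$ has had no handshake in this slot.

At every other choice in a synchronisation state it offers $\varnothing_j$. In private states it follows a pure memoryless strategy realising the law $\nu_j$ of the test in whose slot it last synchronised. Before its first handshake it uses the initial law. In cases not covered it acts arbitrarily.

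**The coupling.** Sample in advance one passage through private states for each player at the start, and one for each pair $(v,j)$ with $j\in B_v$. Their exits determine a play of the testing game, and so a *true path* through the tree. Sample also a Poisson process for the self-loop of each synchronisation state.

Let $G_\ell$ be the event that every sampled passage which ends does so in time less than $\ell$, and that every Poisson process has a point in every half-slot. The number of these conditions does not depend on $\ell$, so $\Pr(G_\ell)\to1$ as $\ell\to\infty$.

We claim that on $G_\ell$ the following holds at every slot boundary.

1. The handshakes so far are exactly the successful tests of the true path whose slots have passed, each taken in its own slot.
2. Every player whose current exit is not $\infty$ is in that exit and offers $\varnothing_j$.

This is true at the end of the idle period. Assume it at the start of the slot of $v$. During that slot, the only possible handshake is the one of $v$.

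*Case 1: $v$ is on the true path.* Then $v$ is plausible for everybody, and the exits form the hidden vector at $v$. If the test fails, some participant is not in the required state, and no handshake occurs. If it succeeds, every participant gets to choose in the first half of the slot and keeps offering its transition. So the handshake occurs once, in the first half.

*Case 2: $v$ is not on the true path.* Let $w$ be the node where the path to $v$ leaves the true path. Since the architecture is intersecting, there is a player $j\in B_v\cap B_w$. By item 1, $j$ had a handshake in the slot of $w$ iff the test at $w$ succeeded. The path to $v$ takes the other edge. So $v$ is not plausible for $j$, and no handshake occurs.

In both cases, unanswered offers are withdrawn in the second half of the slot. New passages that end do so before the slot ends. This proves the claim.

Thus on $G_\ell$, every hidden vector of the true path that lies in $T$ is the global state for a positive amount of time. Let $\ell\to\infty$ and then $\varepsilon\to0$. ∎

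## C Proof of Theorem 2, part 2

By Proposition 3 we may argue in the testing game. We prove the upper bounds for arbitrary $p$ and the lower bounds for $p=1$.

### C.1 Two players

Every test names both coordinates of $e$. Consider the variant of the testing game in which $e$ is visible and only successful tests are allowed. This is essentially the MDP of [8]. Its value is at least that of the testing game, since failed tests change nothing.

Conversely, the coordinator can implement any pure memoryless strategy of this MDP. It runs through the tests prescribed for the various $e$ until one succeeds, and then starts again. So the two values agree.

Such a strategy is described by an initial choice and at most one test for each $e\in E$, where each exit law is given by a memoryless strategy. This description has polynomial size, and the resulting Markov chain can be solved in polynomial time. Hence the problem is in NP.

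For hardness, take a graph. Each player draws a uniformly random vertex by a race and picks one of three colours by a private action. It then stays in a synchronisation state recording both. Let $T$ contain the pairs in which equal vertices have equal colours and adjacent vertices have different colours. There are no tests, and the initial choice is a pair of colourings. So the value is 1 iff the graph is 3-colourable. ∎

### C.2 Three players

The upper bound is part 1 of Theorem 2. For hardness we use that alternating polynomial space equals EXPTIME [4].

**The machine.** We may assume the following. Configurations are words of polynomial length $m$, with the control state written in the scanned cell. Every configuration has a successor in each *direction* $d\in\{0,1\}$, and halting configurations are their own successors. Directions are chosen existentially at even steps and universally at odd steps. For some $h$, all computations on the given input halt within $h$ steps.

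The *window* at $i\in\{1,\dots,m\}$ consists of cells $i-1,i,i+1$, with a marker $\#$ outside the tape. Cell $i$ of the successor in direction $d$ is a function $F_d$ of this window. A *sample* is a pair $(i,w)$, where $w$ is any triple of symbols with $\#$ exactly at the positions outside the tape.

**The model.** Players 1 and 2 are *witnesses*, and player 3 is the *referee*. The synchronisation states of a witness are the samples and an initial blank state. In state $z$, witness $j$ has one action $a_{j,z}$ shared with the referee. After it, the witness draws $i$ uniformly by a race, picks $w$ by a private action, and enters $(i,w)$.

Number the handshakes $t=0,1,\dots$. For handshake $t$, the referee has exactly the actions of witness $1+(t\bmod2)$ available, besides $\varnothing_3$. Afterwards it determines a direction $d_t$, by a private action if $t$ is even and by a fair race if $t$ is odd.

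Let $(i_t,w_t)$ be the sample produced after handshake $t$. The label of handshake $t+2$ reveals it, and the referee then makes the following check.

- For $t=0$: $w_0$ is the window at $i_0$ of the initial configuration.
- For $t\ge1$: if $w_t$ covers position $i_{t-1}$, its symbol there is $F_{d_{t-1}}(w_{t-1})$.

If the check fails, the referee enters an absorbing synchronisation state $\mathit{lose}$. If it passes and $w_t$ contains an accepting control state, the referee enters an absorbing synchronisation state $\mathit{win}$. The target consists of the tuples of synchronisation states with the referee in $\mathit{win}$.

The referee needs to store only the parity of the number of handshakes, this number capped at 3, the last three directions, and the last revealed sample. So the model has polynomial size.

Let $C_t$ be the configuration reached by $d_0,\dots,d_{t-1}$. In the testing game, the exit law given to the witness at handshake $t$ amounts to a *table* $\theta_t$, with $w_t=\theta_t(i_t)$. Call $\theta_t$ *true* if it lists the windows of $C_t$.

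**If the machine accepts.** The coordinator tries all pairs of a referee state and a witness state until a test succeeds. The successful test for handshake $t$ names the referee's state, and hence $d_{t-1}$ when $t\geq1$. So this test can prescribe the true table and, for even $t$, a winning direction $d_t$.

All checks pass, and $C_t$ is accepting for $t\ge h$. Almost surely some later sample covers the scanned cell. The value is 1.

**If the machine rejects.** Suppose the value is 1. Then some pure strategy of the coordinator wins almost surely.

Tests involving the witness who is out of turn always fail, because they name a referee state of the wrong parity. So the coordinator's observations up to handshake $t$, and with them $\theta_0,\dots,\theta_t$ and $d_0,\dots,d_{t-1}$, are determined by $i_0,\dots,i_{t-2}$ and the random directions drawn so far. Given these observations, $i_t$ and, for $t\ge1$, $i_{t-1}$ are independent and uniform.

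Fix a universal strategy that forces rejection. Call a sequence of observations up to handshake $t$ *rejecting* if it has positive probability and its directions follow this strategy until the machine halts. Then none of $C_0,\dots,C_t$ is accepting. We show by induction on $t$ that $\theta_t$ is true after every rejecting sequence.

Suppose instead that $\theta_t(i)$ is wrong at a tape position $k$. With positive probability $i_t=i$ and, if $t\ge1$, also $i_{t-1}=k$. By induction, all earlier samples are true windows of non-accepting configurations. So no handshake up to $t+1$ leads to $\mathit{win}$. Handshake $t+2$, if it occurs, leads to $\mathit{lose}$. This contradicts almost-sure winning and completes the induction.

With probability at least $2^{-h}$, the directions follow the universal strategy until the machine halts or the handshakes cease. In that event all samples are true windows of non-accepting configurations, and $\mathit{win}$ is never reached. This is again a contradiction, so the value is less than 1. ∎
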